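# A Randomized Parallel Algorithm for the Assignment Problem with Polynomially Bounded Integer Costs: Polylogarithmic Time on a Subcubic Number of Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized parallel algorithm is described for the $n\times n$ assignment problem with integer costs of absolute value at most $C$. For every fixed $\varepsilon>0$ it uses $O(n^{\omega+\varepsilon})$ processors, where $\omega<2.372$ is the exponent of matrix multiplication. It finds optimal primal and dual solutions in expected time $\mathrm{polylog}(n)\cdot\log(nC)$. For polynomially bounded costs the time is thus polylogarithmic and the total work is subcubic. The polylogarithmic-time methods previously known to us need at least about $n^{\omega+1}$ processors for such costs. Each step of the algorithm finds either many cheap disjoint augmenting paths or a large improvement of the dual solution. It does so in a nested time-expanded network that has about $n^2$ nodes but can be handled through matrices of order close to $n$.

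Categories and Subject Descriptors: F.1.2 [**Computation by Abstract Devices**]: Modes of Computation—*parallelism*; F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems—*computations on matrices*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*network problems*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Assignment, augmenting paths, matrix multiplication, processor efficiency, RNC

## 1. *Introduction*

Let $S$ be a set of $n$ rows, $T$ a set of $n$ columns, and $c=(c_{ij})$ a matrix of integer costs with $|c_{ij}|\le C$. An *assignment* is a perfect matching of $S$ to $T$, and the assignment problem (AP) asks for one of least total cost. Forbidden pairs can be given the cost $2nC+1$. The dual of AP is

$$\max\ \sum_{i\in S}u_i+\sum_{j\in T}v_j\quad\text{subject to}\quad u_i+v_j\le c_{ij},\quad i\in S,\ j\in T. \tag{1}$$

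For a feasible $(u,v)$, the *reduced costs* $\bar c_{ij}:=c_{ij}-u_i-v_j$ are nonnegative. The reduced cost of an assignment is the difference between its cost and the value of $(u,v)$.

The classical methods solve AP in $O(n^3)$ time by augmenting along one shortest path after another. Balas, Miller, Pekny, and Toth [2] showed that any family of disjoint shortest augmenting paths can be used at once, and built a parallel algorithm on this fact. Their method does not guarantee that the paths it finds are disjoint. In their experiments the speedup fell sharply near the end, when the remaining paths were few and long. Behind their work lies a general question: how fast can AP be solved in parallel without doing more work than the classical methods?

Earlier answers are of two kinds. Algorithms of the first kind do little work but take polynomial time. Goldberg, Plotkin, and Vaidya [11] obtained time about $n^{2/3}$. For polynomially bounded costs, van den Brand et al. [3] obtained time about $\sqrt n$ with work about $n^2$. Strongly polynomial tradeoffs are given in [13].

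Algorithms of the second kind use determinants. They take polylogarithmic time for polynomially bounded costs, but need many processors [10, 15, 18]; see [7] on derandomizing them. For *unweighted* matching, Sankowski [20] reduced the number of processors to $O(n^\omega)$. Costs, however, enter a determinant as exponents, and the work grows with their range. Even Sankowski's sequential algebraic algorithm for AP [21] takes time about $Cn^\omega$. Cost scaling [9] reduces the range to $O(n)$, which leaves about $n^{\omega+1}$ operations. We know of no earlier polylogarithmic-time algorithm with subcubic work for polynomially bounded costs.

We remove the extra factor of $n$. Our model is a concurrent-read PRAM with random bits and unit-cost arithmetic on integers of $O(\log(nC))$ bits.

THEOREM 1. *For every fixed $\varepsilon\in(0,1)$, there is a randomized algorithm that solves AP with integer costs $|c_{ij}|\le C$ on $O(n^{\omega+\varepsilon})$ processors, in expected time*

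$$(\log n)^{O(1/\varepsilon)}\cdot\log(nC).$$

*Its output is always an optimal assignment together with an optimal integer solution of* (1).

By [1], $O(n^{2.372})$ processors suffice. Since AP contains directed reachability, an exponent below $\omega$ would overcome the transitive closure bottleneck [14] for polylogarithmic-time algorithms.

The difficulty is that an augmenting path can mix many cheap arcs with a few expensive ones, so its cost apparently has to be tracked through about $n$ different values. For a single path, Zwick [23] avoids this by rounding after every matrix product. Such rounding destroys the cancellations by which a determinant keeps several paths disjoint.

We therefore build the rounding into a network. When $k$ rows are unassigned, every short augmenting path has about $n/k$ disjoint copies in this network, while every node has only polylogarithmically more copies than that. A large flow then projects to many cheap augmenting paths, and a small cut projects to a good dual step. The staggered copies resemble the temporally repeated flows of Ford and Fulkerson [8]. The new elements are a nested construction that accommodates all scales of cost, and a method of recovering the paths one level at a time.

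Section 2 gives the outer algorithm and reduces Theorem 1 to a single search procedure. Section 3 collects the algebraic tools. The next three sections describe the phases of the search: constructing the network (Section 4), finding augmenting paths (Section 5), and updating the dual variables (Section 6). Section 7 bounds the resources used, and Section 8 gives applications.

## 2. *The Outer Algorithm*

Fix an integer $r\ge1$ and an exponent $\omega'>\omega$, and assume that $n$ is large. Constants may depend on $r$ and $\omega'$. The notation $\tilde O$ hides factors $(\log n)^{O(r)}$, and "polylogarithmic" means $\tilde O(1)$. "Disjoint" always means node disjoint.

Sections 3 through 7 prove the following.

THEOREM 2. *There are an integer $\Pi=O(\log^{2r+2}n)$ and a randomized procedure* SEARCH *that runs in polylogarithmic time on $\tilde O(n^{\omega'(1+1/r)})$ processors and behaves as follows. Its input is a nonnegative integer matrix $\hat c$, a matching $M$ on which $\hat c$ vanishes and which leaves $k\ge1$ rows unassigned, and an integer $\eta\ge1$. With probability at least $1/2$, it returns either*

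(a) *$f\ge k/\Pi$ disjoint augmenting paths for $M$, of total $\hat c$-cost at most $\Pi\eta nf/k$; or*

(b) *integer vectors $u',v'$ with $u'_i+v'_j\le\hat c_{ij}$ for all $i,j$, and $\sum u'_i+\sum v'_j\ge(\eta-2)n$.*

Both answers are easy to check, so a failed call can be repeated.

Put $H:=\lceil 1+\ln n\rceil$ and $q:=8\Pi nH$. The algorithm keeps a feasible dual solution $(u,v)$ and an assignment $M^*$. We write $U$ for the current reduced cost of $M^*$.

```
begin
  multiply all costs by q
  u_i := min{c_ij : j ∈ T};  v_j := 0;  M* := any assignment
  while U ≥ q do
* * * one stage * * *
    begin
      η := ⌊U/(2ΠnH)⌋;  ĉ := the reduced costs;  M := ∅
      repeat
        call SEARCH(ĉ, M, η) until it gives a valid answer
        if the answer is of type (a)
          then set ĉ to 0 on the paths and augment M along them
          else (u, v) := (u + u′, v + v′)
      until the answer is of type (b) or M is perfect
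      if M is perfect then M* := M
    end
end
```

PROOF OF THEOREM 1. In every stage $\eta\ge4$ and $\hat c\le\bar c$. Each answer of type (a) multiplies $k$ by at most $1-1/\Pi$, so a stage uses $O(\Pi\log n)$ valid answers.

Suppose that the stage ends with an answer of type (b). The new dual solution is feasible because $\hat c\le\bar c$. Moreover, $U$ decreases by at least

$$(\eta-2)n\ge \eta n/2\ge U/(8\Pi H).$$

Suppose instead that $M$ becomes perfect. Then $\hat c$ vanishes on $M$, so $\bar c(M)$ is at most the total amount removed from $\hat c$ during the stage. The ratios $f/k$ of the successive answers sum to at most $1+1/2+\dots+1/n\le H$. Hence

$$\bar c(M)\le\Pi\eta nH\le U/2.$$

Initially $U\le2nCq$, so there are $O(\Pi H\log(nC))$ stages. At the end $U<q$. All assignment costs are multiples of $q$, and therefore $M^*$ is optimal.

Now divide $(u,v)$ by $q$. The result is feasible for the original costs, and its value falls short of the optimum by less than 1. For every $\tau\in[0,1)$, the integers $\lfloor u_i+\tau\rfloor$ and $\lceil v_j-\tau\rceil$ are feasible as well. Their value, averaged over $\tau$, equals that of $(u,v)$, so it is optimal for some $\tau$. This value is a step function of $\tau$ with at most $2n$ jumps, and all its steps can be tried in parallel.

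Finally, choose $\omega'$ close to $\omega$, and $r=O(1/\varepsilon)$, so that $\omega'(1+1/r)<\omega+\varepsilon$. □

## 3. *Parallel Linear Algebra*

We compute modulo a prime $p$ between $n^{20}$ and $2n^{20}$. Matrices of order $m=O(n^3)$ can be multiplied and inverted, with randomization, in polylogarithmic time on $\tilde O(m^{\omega'})$ processors [12]. A nonzero polynomial of degree $d$ vanishes at a random point with probability at most $d/p$ [22]. One call of SEARCH relies on $\tilde O(n^2)$ such evaluations, of degree $O(n^3)$. With probability $1-o(1)$ none of them vanishes, and we describe the computation on that event.

The rank $\rho$ of a matrix $P$ is the largest order for which $WPW'$ is nonsingular, where $W$ and $W'$ are random rectangular matrices. It can be found by binary search. For this order, applying

$$I-W'(WPW')^{-1}WP$$

to a random vector gives a random vector in the kernel of $P$.

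The next lemma combines the isolation argument of [18] with the classical expansion of the inverse of a matrix pencil [4]. We write $Q[J]$ for the principal submatrix of $Q$ on the index set $J$.

LEMMA 1. *Let $Q$ be a matrix of order $N$ with nonnegative integer weights $w_j$ on its indices, and suppose that $m:=N+\sum w_j\le n^3$. Let $J_0,J_1$ be disjoint sets of indices. Call $J$ feasible if $J_1\subseteq J$, $J\cap J_0=\emptyset$, and $\det Q[J]\ne0$. If a feasible set exists, then one whose weight exceeds the minimum by $O(N\log n)$ can be found in polylogarithmic time on $\tilde O(m^{\omega'})$ processors, with failure probability $O(n^{-5})$.*

PROOF. Call an index *undecided* if it is outside $J_0\cup J_1$. We proceed in rounds. In each round, obtain weights $w'$ from $w$ by adding a fresh random bit to the weight of every undecided index. Let $\mathcal J$ be the family of feasible sets of least $w'$-weight. Put into $J_1$ the indices that lie in every member of $\mathcal J$, and into $J_0$ those that lie in none.

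The members of $\mathcal J$ remain feasible, so the minimum $w$-weight rises by at most $N$ in a round. When all other bits are fixed, there is at most one value of $w'_j$ for which $j$ lies in some but not all members of $\mathcal J$. Thus $j$ stays undecided with probability at most $1/2$. After $O(\log n)$ rounds every index is decided with the required probability, and $J_1$ is the answer.

It remains to implement a round. Let $\alpha_j=0$ for $j\in J_1$, and choose the other $\alpha_j$ at random. Let $\beta_j=0$ for $j\in J_0$, and $\beta_j=1$ otherwise. Define

$$A(x):=\operatorname{diag}(\alpha_j)-\operatorname{diag}(\beta_jx^{w'_j})\,Q.$$

Then

$$\det A(x)=\sum_{J\text{ feasible}}(-1)^{|J|}\det Q[J]\;x^{w'(J)}\prod_{j\notin J}\alpha_j. \tag{2}$$

Distinct feasible sets give distinct monomials in the $\alpha_j$. The quantity $\alpha_j(A(x)^{-1})_{jj}$ equals the part of (2) with $j\notin J$, divided by the whole of (2). It is therefore a power series in $x$. Its constant term is 0 exactly when every member of $\mathcal J$ contains $j$, and 1 exactly when none does. So it suffices to compute the constant term of the Laurent expansion of $A(x)^{-1}$.

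First we make the dependence on $x$ linear. In a system with matrix $A(x)$ and unknowns $\xi$, introduce new unknowns by

$$\zeta_{j,0}=\beta_j(Q\xi)_j,\qquad \zeta_{j,t}=x\zeta_{j,t-1}\quad(1\le t\le w'_j).$$

The left side of the $j$th equation becomes $\alpha_j\xi_j-\zeta_{j,w'_j}$. This gives a pencil $A_0+xA_1$ of order $\mu=O(m)$ whose inverse has $A(x)^{-1}$ as a submatrix.

Multiplying $x$ by a nonzero constant does not change constant terms. With a random such constant, we may assume that $B:=A_0+A_1$ is nonsingular. Then

$$A_0+xA_1=B\,\bigl(G+x(I-G)\bigr),\qquad G:=B^{-1}A_0.$$

The space is the direct sum of the image of $G^\mu$, on which $G$ is invertible, and the kernel of $G^\mu$, on which $G$ is nilpotent. On the image, the inverse of $G+x(I-G)$ has constant term $G^{-1}$. On the kernel, this inverse is

$$\sum_{t\ge0}(-G)^t\,x^{-t-1}(I-G)^{-t-1},$$

which has no constant term.

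The required constant term is thus $G^DB^{-1}$, where $G^D$ acts as $G^{-1}$ on the image and as 0 on the kernel. Let $W,W'$ be random matrices for which $WG^{2\mu+1}W'$ has order equal to the rank of $G^\mu$. The same decomposition shows that

$$G^D=G^\mu W'\,(WG^{2\mu+1}W')^{-1}\,WG^\mu.$$

The powers are computed by repeated squaring. □

## 4. *The Network Construction Phase*

Fix an input $(\hat c,M,\eta)$ of SEARCH. Put

$$h:=2\lceil\log_2n\rceil,\qquad\gamma:=2h+2,\qquad K:=\lceil(11\gamma n/k)^{1/r}\rceil,\qquad\Lambda:=K^r.$$

Then $K=\tilde O(n^{1/r})$, and

$$11\gamma n/k\le\Lambda\le2^r\cdot11\gamma n/k\le n^2. \tag{3}$$

**The digraph.** We define a digraph $D$ with positive integer arc lengths $\ell$.

- Every row $i$ has an arc to every column $j$, of length $1+\lfloor\hat c_{ij}/\eta\rfloor$.
- Every assigned column has an arc of length 1 to its row.
- Every unassigned row is preceded by a path of $\Lambda$ new nodes, and every unassigned column is followed by such a path. These paths are called *tails*, and their arcs have length 1.

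Let $V$ be the node set of $D$. Let $V_{\rm in}$ consist of the nodes in the tails of rows, and $V_{\rm out}$ of those in the tails of columns. By (3),

$$|V|=2n+2k\Lambda=O(n\log n).$$

A path from $V_{\rm in}$ to $V_{\rm out}$ contains an augmenting path, whose $\hat c$-cost is at most $\eta$ times the length of the whole path.

**Blocks and assemblies.** A *block* is an acyclic digraph with two disjoint sets of distinguished nodes: *inputs*, which no arc enters, and *outputs*, which no arc leaves.

An *assembly* consists of disjoint copies of blocks, additional nodes called *junctions*, and additional arcs called *links*. A link leaves a junction or an output of a copy, and enters a junction or an input of a copy. The *skeleton* of the assembly is the set of its junctions together with the inputs and outputs of its copies.

Let $b^*$ be the least power of two that is at least $2^{r+2}\Lambda$. The numbers $1,2,4,\dots,b^*$ are called *classes*, and there are $L=O(\log n)$ of them. For each level $i=0,\dots,r$ and each class $b$, we define a block $B(i,b)$ with one input $v^-$ and one output $v^+$ for every $v\in V$.

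The block $B(0,b)$ has an arc from $u^-$ to $v^+$ for every arc $(u,v)$ of $D$ of length at most $b$.

The block $B(i+1,b)$ is the following assembly.

- For every $v\in V$, it has junctions $(v,0),\dots,(v,2K)$ and $v^+$. Its input $v^-$ is $(v,0)$. There is a link from $(v,t)$ to $v^+$ for every $t\ge1$.
- For every class $a\le b$, put $\tau(a):=\lceil aK/b\rceil$. For every $t\ge0$ with $t+\tau(a)\le2K$, there is one copy of $B(i,a)$. Links lead from each $(v,t)$ to the input $v^-$ of this copy, and from each output $v^+$ of the copy to $(v,t+\tau(a))$.

We regard $t$ as a local clock. Since $a\le\tau(a)\,b/K$ and the clock stops at $2K$,

$$\text{the classes of the copies traversed by a path in }B(i+1,b)\text{ sum to at most }2b. \tag{4}$$

Every node of a block is indexed by a node of $V$, and we say that it *lies over* that node.

Let $B^*:=B(r,b^*)$. Write $X^*$ for its inputs over $V_{\rm in}$, and $Y^*$ for its outputs over $V_{\rm out}$. At each level, $B^*$ contains at most $(2KL)^r=\tilde O(n)$ copies of blocks. Hence it has $\tilde O(n^2)$ nodes.

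LEMMA 2. *For every augmenting path $R$ with $\ell(R)\le\Lambda$, the block $B^*$ contains at least $\Lambda-1-\ell(R)$ disjoint paths from $X^*$ to $Y^*$ whose nodes all lie over $R$ and its two tails.*

PROOF. Let $v_0,v_1,\dots$ be the path $R$ extended by its two tails. The *window* $(i,s)$ is the subpath from $v_s$ to $v_{s+K^i}$.

Let $b_0(s)$ be the length of the window $(0,s)$, rounded up to a power of two. Let $b_{i+1}(s)$ be $\sum_{j=0}^{K-1}b_i(s+jK^i)$, rounded up to a power of two. By induction, $b_i(s)$ is at most $2^{i+1}$ times the length of the window $(i,s)$.

We claim that for every level $i$ and class $b$, the windows $(i,s)$ with $b_i(s)\le b$ have pairwise disjoint *lifts* in $B(i,b)$. A lift is a path from $v_s^-$ to $v_{s+K^i}^+$ that lies over the window. At level 0, the lifts are single arcs with distinct ends.

For level $i+1$, divide the window starting at $v_s$ into $K$ windows of level $i$. Their classes are $a_j:=b_i(s+jK^i)$, for $0\le j<K$. The lift visits the junctions

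$$(v_{s+jK^i},\,t_j),\qquad t_j:=\tau(a_0)+\dots+\tau(a_{j-1}),\qquad 0\le j\le K,$$

and then moves to the output. Between consecutive junctions it follows the level-$i$ lift in the copy of $B(i,a_j)$ that starts at time $t_j$. These copies exist because

$$t_K\le K+(K/b)\sum_j a_j\le2K.$$

Suppose that the lifts starting at $v_s$ and $v_{s'}$, with $s<s'$, both visit a junction $(v_e,\cdot)$. Then $s\equiv s'\equiv e\pmod{K^i}$. The clock of the first lift at $v_e$ contains all the terms of the clock of the second, and at least one further positive term. Thus different lifts visit different junctions. They also end at different outputs.

In particular, lifts that traverse the same copy enter it at different inputs. They follow the lifts of different windows there, and these are disjoint by induction. This proves the claim.

If $R$ has $e\le\ell(R)$ arcs, then the windows $(r,s)$ with $e+1\le s\le\Lambda-1$ start in the first tail and end in the second. Each has length at most $\Lambda+\ell(R)\le2\Lambda$, so $b_r(s)\le b^*$. Their lifts are the required paths. □

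**Algebraic representation.** Give a new indeterminate to every arc of every block $B(0,b)$, and to every link introduced in an assembly. All copies of a block carry the *same* indeterminates. This sharing is what keeps the computation small.

For nodes $x,y$ of a block, let $P(x,y)$ be the sum, over all paths from $x$ to $y$, of the product of the indeterminates on the path. The restriction of $P$ to inputs and outputs is the *transfer matrix* of the block.

Lindström's lemma [16] states that, for node sets $X,Y$ of equal size in an acyclic digraph, $\det P(X,Y)$ is a sum over the families of disjoint paths joining $X$ to $Y$. Each family contributes the product of its arc weights, times the sign of the bijection that it induces.

Call a block *faithful* if $\det P(X,Y)\ne0$ whenever a set $X$ of nodes can be joined by disjoint paths to a set $Y$ of outputs with $|Y|=|X|$. The converse implication always holds. A block whose arcs carry distinct indeterminates is faithful.

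LEMMA 3. *Every block $B(i,b)$ is faithful.*

PROOF. Use induction on $i$. Fix a family of disjoint paths joining $X$ to $Y$ in $B(i+1,b)$, and let $E$ be the set of links of this assembly that the family uses. For each copy $\kappa$ of a level-$i$ block, let $X_\kappa$ consist of its nodes that belong to $X$ or are entered by $E$. Let $Y_\kappa$ consist of its outputs that are left by $E$.

The families joining $X$ to $Y$ with link set $E$ are obtained by choosing, independently in every copy, disjoint paths joining $X_\kappa$ to $Y_\kappa$. No path traverses a copy twice, because the clock increases. Hence changing the bijection in one copy by a permutation multiplies the overall sign by the sign of that permutation.

The coefficient in $\det P(X,Y)$ of the product of the indeterminates of $E$ is therefore

$$\pm\prod_\kappa\det P_\kappa(X_\kappa,Y_\kappa).$$

Each factor is a nonzero polynomial by induction. So the product is nonzero, even though the factors share indeterminates. □

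The *skeleton matrix* $Q$ of an assembly is indexed by its skeleton. It holds the indeterminate of each link, the transfer matrix of each copy, and zeros elsewhere. For $B(i+1,b)$ it has order $O(|V|KL)=\tilde O(nK)$ and is nilpotent, and $(I-Q)^{-1}$ is the restriction of $P$ to the skeleton.

After random values are substituted, all transfer matrices can thus be computed by $rL$ inversions of order $\tilde O(nK)$. We repeat this computation with fresh values whenever the matrices are needed. The values are then independent of the question being asked.

Let $F$ be the maximum number of disjoint paths from $X^*$ to $Y^*$ in $B^*$. By Lemma 3, $F$ is the rank of $P(X^*,Y^*)$. SEARCH computes this rank. If $F\ge n$, it proceeds as in Section 5, and otherwise as in Section 6.

## 5. *The Augmenting Path Finding Phase*

We cannot afford to solve a separate problem in each of the $\tilde O(n)$ copies inside $B^*$. Instead we open one level at a time, merge all copies of the same block, and recompute a smaller flow.

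Let $X,Y$ be disjoint sets of junctions in an assembly. A *flow of value $f$* from $X$ to $Y$ is a disjoint union of $f$ paths from $X$ to $Y$ and any number of cycles. Its *trace* is the set of skeleton nodes that it uses.

LEMMA 4. *Consider an assembly of faithful blocks, given by its skeleton matrix at a random point. Suppose that its $N$ skeleton nodes carry nonnegative integer weights, that some of them are forbidden, and that $m:=N+\sum w_j=\tilde O(n^2)$. If a flow of value $f$ from $X$ to $Y$ avoids the forbidden nodes, then the trace of one such flow, of weight within $O(N\log n)$ of the minimum, can be found within the bounds of Lemma 1.*

PROOF. Add $f\le N$ *return junctions* of weight 0. Each receives a link from every node of $Y$ and sends a link to every node of $X$. Flows of value $f$ correspond to families of disjoint cycles that cover the return junctions.

In the enlarged skeleton matrix $Q$, the rows of junctions and outputs have nonzero entries only in the columns of junctions and inputs. The rows of the inputs of a copy have nonzero entries only in the columns of the outputs of that copy. So $Q[J]$ becomes block diagonal after its rows and columns are permuted.

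Consequently, $\det Q[J]$ is a nonzero polynomial exactly when both of the following hold.

- Links match the junctions and outputs in $J$ bijectively to the junctions and inputs in $J$.
- In every copy, disjoint paths join the inputs in $J$ bijectively to the outputs in $J$.

Together these say that $J$ is the trace of a family of disjoint cycles.

Every set that is nonsingular at the random point is therefore a trace, and a fixed trace of least weight remains nonsingular there. Apply Lemma 1, with the return junctions as $J_1$ and the forbidden nodes as $J_0$. □

For $0\le i\le r$, let $\mathcal N_i$ be the assembly with junction set $V$ and one copy of $B(i,b)$ for every class $b$. Each junction $v$ has a link to the input $v^-$ of every copy, and a link from the output $v^+$ of every copy. Flows in $\mathcal N_i$ run from $V_{\rm in}$ to $V_{\rm out}$.

An input of $B(i,b)$ has *charge* $b$. The charge of a flow is the total charge of the inputs in its trace. A flow uses at most $|V|$ of these inputs, because each is preceded by its own junction.

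Put $g:=1+(2K+2)L$.

LEMMA 5. *Given the trace of a flow in $\mathcal N_{i+1}$ of value $f\ge1$ and charge $z$, one can find the trace of a flow in $\mathcal N_i$ of value $f'\ge f/(2g)$ and charge $z'$, where*

$$z'/f'=O(\log^2n)\cdot z/f.$$

*This takes polylogarithmic time on $\tilde O((nK)^{\omega'})$ processors.*

PROOF. For every class $b$, the given trace specifies the inputs and outputs of $B(i+1,b)$ that are used. Apply Lemma 4, with zero weights, to the assembly $B(i+1,b)$. This gives the trace of a family of disjoint paths joining those inputs to those outputs. Substituting these families into the given flow yields a flow $\Phi$ with the same value and charge.

Now project $\mathcal N_{i+1}$ onto $\mathcal N_i$. The junction $v$, and all junctions over $v$ of the assemblies $B(i+1,b)$, are mapped to $v$. Every copy of $B(i,a)$ is mapped onto the single copy in $\mathcal N_i$. Paths are mapped to walks, and every node has at most $g$ preimages.

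Call an input of a copy in $\mathcal N_i$ *admissible* if it is the image of a node of $\Phi$. The traces just computed identify these inputs. By (4), their charges sum to at most $2z$, even when counted with multiplicity.

Discard the cycles of $\Phi$, and shorten the projected walks to paths. We obtain $f$ paths in $\mathcal N_i$ that use only admissible inputs, have total charge at most $2z$, and pass at most $g$ times through any node. Put

$$f':=\max\{1,\lfloor f/g\rfloor\}\ge f/(2g),\qquad z_0:=2zf'/f.$$

There is a flow of value $f'$ and charge at most $z_0$ that uses only admissible inputs. If $f'=1$, take the cheapest of the $f$ paths. Otherwise, send $f'/f\le1/g$ units along each path, and use the integrality of minimum cost flows with unit node capacities. This argument is needed only for existence.

To compute such a flow approximately, forbid the inadmissible inputs. Give an admissible input of charge $a$ the weight $\lfloor a|V|/z_0\rfloor$, and give all other skeleton nodes weight 0. The weights sum to at most

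$$2z|V|/z_0=|V|f/f'\le2g|V|=\tilde O(nK).$$

This bound is the reason for restricting the flow to admissible inputs.

The skeleton of $\mathcal N_i$ has $O(|V|L)$ nodes, and the minimum weight of a flow of value $f'$ is at most $|V|$. Lemma 4 therefore returns a trace of weight $O(|V|\log^2n)$. Rounding lost less than one unit of weight on each of its at most $|V|$ inputs. Hence its charge is $O(z_0\log^2n)$. □

Suppose now that $F\ge n$. Then $\mathcal N_r$ has a flow of value $n$, and Lemma 4, with zero weights, finds the trace of one. Its charge is at most $|V|b^*$, which is $O(\Lambda\log n)$ per path.

Apply Lemma 5 a total of $r$ times. By (3), the resulting flow in $\mathcal N_0$ has value $f$ and charge $z$ with

$$f\ge\frac{n}{(2g)^r}\ge\frac{k}{O(\log^{r+1}n)},\qquad \frac zf=O(\Lambda\log^{2r+1}n)=\frac nk\,O(\log^{2r+2}n). \tag{5}$$

It remains to find its arcs. For every class $b$, we know a set of inputs and a set of outputs of the bipartite graph $B(0,b)$ that admit a perfect matching. Such a matching can be found by [20], or by Lemma 4 as follows. Split the outputs into two halves, and make the arcs entering each half into a separate block. Give each original input and output a junction, linked to its copies. The trace of a flow that uses all these junctions tells which inputs go to which half. Recurse on both halves in parallel.

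The union of these matchings forms $f$ disjoint paths from $V_{\rm in}$ to $V_{\rm out}$ in $D$, and possibly some cycles, which pointer jumping removes. The paths have total length at most $z$. They contain $f$ disjoint augmenting paths of total $\hat c$-cost at most $\eta z$. By (5), this is an answer of type (a) for a suitable $\Pi=O(\log^{2r+2}n)$.

## 6. *The Updating Phase*

Suppose that $F<n$. We find a small cut in $B^*$, project it to penalties on the rows and columns, and convert these into dual variables.

The first step uses the structure of closed sets in gammoids [17]. Cheriyan [6] computes related cuts algebraically in explicitly given graphs.

LEMMA 6. *A set of at most $F$ nodes that meets every path from $X^*$ to $Y^*$ in $B^*$ can be found in polylogarithmic time on $\tilde O((nK)^{\omega'})$ processors.*

PROOF. For a node set $X$, let $\nu(X)$ be the maximum number of disjoint paths from $X$ to $Y^*$. By Lemma 3, $\nu(X)$ is the rank of $P(X,Y^*)$. Define

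$$Z:=\{x:\nu(X^*\cup\{x\})=F\}.$$

The rows of $P(Z,Y^*)$ lie in the span of those of $P(X^*,Y^*)$, so $\nu(Z)=F$.

Let $\partial Z$ consist of the nodes of $Z$ that belong to $Y^*$ or have a successor outside $Z$. Every path from $X^*$ to $Y^*$ starts in $Z$, and its last node in $Z$ belongs to $\partial Z$.

By Menger's theorem, some set $Z_0$ of $F$ nodes meets all paths from $Z$ to $Y^*$. If all paths from a node $x$ to $Y^*$ meet $Z_0$, then $\nu(X^*\cup\{x\})\le F$, and so $x\in Z$. It follows that a node of $Z\setminus Z_0$ is not in $Y^*$ and has all its successors in $Z$. Hence $\partial Z\subseteq Z_0$, and $|\partial Z|\le F$.

To compute $Z$, choose a random vector $\xi$ in the kernel of $P(X^*,Y^*)$, and put

$$\varphi(x):=\sum_{y\in Y^*}P(x,y)\,\xi_y.$$

Then $\varphi(x)=0$ exactly when the row of $x$ lies in the span of the rows of $X^*$, that is, when $x\in Z$.

We evaluate $\varphi$ from the top level downward. On the outputs of $B^*$ it equals $\xi$, extended by zeros. In any copy of $B(i+1,b)$, the values on the skeleton are obtained from the values on the outputs by multiplying by a submatrix of $(I-Q)^{-1}$. This submatrix is the same for all $\tilde O(n)$ copies, so one matrix product handles them all. The result includes the values on the outputs of the next lower level.

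Finally, we test which nodes of $Z$ have a successor outside $Z$. A node has only $O(L)$ outgoing links, and these are checked directly. The arcs in all copies of $B(0,b)$ are checked together by one Boolean matrix product for each $b$. □

For a row or column $x$, let $y_x$ be the number of nodes of $\partial Z$ that lie over $x$ or over the tail attached to $x$. Then

$$\sum_x y_x\le F<n. \tag{6}$$

Delete the tails from $D$, and give each remaining arc the new length

$$w(x,x'):=\min\{\Lambda,\ \ell(x,x')+y_x+y_{x'}\}.$$

Every augmenting path $R$ has $w$-length at least $\Delta:=\Lambda-1$. This is clear if $\ell(R)>\Lambda$, or if some arc of $R$ has $w$-length $\Lambda$. Otherwise, $\partial Z$ meets each of the disjoint paths of Lemma 2, and hence

$$w(R)\ge\ell(R)+\sum_{x\in R}y_x\ge\Lambda-1.$$

We need a potential that witnesses this distance. Approximate distances do not suffice, since they may violate the inequality of a short arc. We smooth them, following an idea of Rozhoň et al. [19].

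LEMMA 7. *One can compute, in polylogarithmic time on $\tilde O(n^{\omega'})$ processors, a function $\pi$ that equals $0$ on the unassigned rows, equals $\Delta/2$ on the unassigned columns, and satisfies*

$$\pi(x')-\pi(x)\le\gamma\,w(x,x')\qquad\text{for every arc }(x,x'). \tag{7}$$

PROOF. Let $d$ denote distance with respect to $w$, and put $\delta:=1/(4h)$. Zwick's algorithm [23] computes all-pairs estimates $\tilde d$ with $d\le\tilde d\le(1+\delta)d$. For our polynomially bounded lengths, it consists of polylogarithmically many matrix products with entries of polylogarithmic bit length.

Start with

$$\pi(x):=\min\{\Delta,\ \min_s\tilde d(s,x)\},$$

where $s$ ranges over the unassigned rows. This exceeds the same expression formed with $d$ by an amount between 0 and $\delta\Delta$. Hence

$$\pi(x')\le\pi(x)+a\,d(x,x')+\beta\qquad\text{for all }x,x' \tag{8}$$

holds with $a=1$ and $\beta=\delta\Delta$.

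Suppose that (8) holds and $a+1\le2h$. Define

$$\pi'(x):=\min_{t}\{\pi(t)+(a+1)\,\tilde d(t,x)\}.$$

Then $\pi-\beta\le\pi'\le\pi$ and $\pi'\ge0$. If $t$ attains the minimum for $x$, then

$$\pi(t)+(a+1)\,d(t,x)\le\pi'(x)\le\pi(x)\le\pi(t)+a\,d(t,x)+\beta,$$

so $d(t,x)\le\beta$. Since $(a+1)\delta\le1/2$, it follows that

$$\begin{aligned}\pi'(x')&\le\pi(t)+(a+1)(1+\delta)\bigl(d(t,x)+d(x,x')\bigr)\\&\le\pi'(x)+(a+2)\,d(x,x')+\beta/2.\end{aligned}$$

Thus $\pi'$ satisfies (8) with parameters $a+2$ and $\beta/2$.

After $h$ such steps, $a=2h+1$ and, by (3), $\beta\le1$. All arc lengths are at least 1, so (7) holds. The function is still 0 on the unassigned rows. No value has decreased by more than $2\delta\Delta\le\Delta/2$, so the function is at least $\Delta/2$ on the unassigned columns. Replace it by $\min\{\pi,\Delta/2\}$. □

For rows $i$ and columns $j$, define

$$u''_i:=-\pi(i)/\gamma-y_i-1,\qquad v''_j:=\pi(j)/\gamma-y_j.$$

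Applying (7) to the arc $(i,j)$ gives

$$u''_i+v''_j\le\ell(i,j)-1\le\hat c_{ij}/\eta.$$

For $(i,j)\in M$, applying (7) to the arc $(j,i)$ gives

$$(\pi(j)-\pi(i))/\gamma\ge-(1+y_i+y_j).$$

Sum over the matched pairs, and add the contributions of the $k$ unassigned rows and the $k$ unassigned columns. By (3), $\Delta\ge10\gamma n/k$. Together with (6), this yields

$$\sum_iu''_i+\sum_jv''_j\ \ge\ \frac{k\Delta}{2\gamma}-2n-2\sum_xy_x\ \ge\ 5n-4n=n.$$

Therefore $u'_i:=\lfloor\eta u''_i\rfloor$ and $v'_j:=\lfloor\eta v''_j\rfloor$ form an answer of type (b).

## 7. *Time and Processor Bounds*

PROOF OF THEOREM 2. Sections 5 and 6 produce a valid answer in the cases $F\ge n$ and $F<n$, respectively.

Evaluating the blocks, computing $F$, and applying Lemmas 5 through 7 require polylogarithmically many matrix operations of order $\tilde O(nK)=\tilde O(n^{1+1/r})$. At depth $t$ of the halving procedure in Section 5, each class gives $2^t$ problems of order $O(|V|/2^t+1)$. These fit within the same processor bound. The remaining steps take $\tilde O(n^2)$ operations and polylogarithmic time.

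Lemma 1 is invoked $\tilde O(n)$ times, so all invocations succeed with probability $1-o(1)$. A run that exceeds the stated resources is stopped and counted as a failure. □

## 8. *Applications and Remarks*

Theorem 1 applies directly to the assignment relaxation of the asymmetric traveling salesman problem, which was the application considered in [2]. Standard reductions also give results on paths with costs of either sign.

COROLLARY 1. *Consider a loopless digraph with $n$ nodes and integer arc costs of absolute value at most $C$. Within the bounds of Theorem 1, one can find either a negative cycle or node potentials under which all reduced arc costs are nonnegative. In the latter case, one can also find a cheapest family of disjoint paths joining two given disjoint node sets of equal size, in any pairing, or determine that none exists.*

PROOF. Use one row and one column for each node, with cost 0 on the diagonal. An assignment is then a family of disjoint cycles. If the optimum is negative, it contains a negative cycle. Otherwise the diagonal is optimal, so an optimal dual solution has $v=-u$ and gives the potentials.

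For the last statement, delete the columns of the starting nodes and the rows of the terminal nodes. An assignment without forbidden pairs consists of the required paths and some cycles. The cycles have nonnegative cost and can be discarded. □

The algorithm has three limitations. It is randomized, and its time grows with $\log C$, so it does not place AP with arbitrary binary costs in RNC. Its work is below the classical $O(n^3)$ bound for polynomially bounded costs, but above the $n^{2+o(1)}$ bound attainable sequentially [5]. Finally, its polylogarithmic factors are large, and we make no claim about practical performance.
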